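# NEWTON CORRECTION VERSUS YOSIDA REGULARIZATION IN INERTIAL PROXIMAL ALGORITHMS: A SHARP THRESHOLD UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal algorithm (PRINAM) of Attouch and László [*SIAM J. Optim.*, 30 (2020), pp. 3252–3283] solves monotone inclusions by combining a vanishing damping $\alpha/k$, a Newton correction with coefficient $\beta$, and a Yosida parameter of order $k^2$. We ask whether the correction can replace the growth of this parameter. For maximally monotone operators satisfying a global Lipschitz error bound with modulus $L$, and for step size $s$, the answer is governed by
$$L^*=\max_{m\in\mathbb N}\big(m(\beta+s)-sm^2/2\big).$$
Let $\alpha>1$ and let the Yosida parameter be $\lambda k^t$. If $L<L^*$, the iterates converge strongly, with the optimal velocity estimate $\mathcal O(k^{-\alpha})$, for every $0<t<1$, and also for $t=0$ when $\lambda$ is large. If $L>L^*$ and $0\le t<1$, some operator on $L^2(\mathbb R)$ with this error bound produces unbounded iterates from a suitable starting index. For $1<t<2$ and $\alpha>2-t/2$, strong convergence holds for every $L$. The threshold is absent for subdifferentials and for operators with an affine set of zeros.

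**Key words.** damped inertial dynamics, error bound, Hessian damping, Lyapunov analysis, maximally monotone operators, Yosida regularization

**AMS subject classifications.** 47H05, 47J25, 65K05, 65K10, 90C25

## 1. Introduction.

Let $A$ be a maximally monotone operator on a real Hilbert space $\mathcal H$, with $S=A^{-1}(0)\ne\emptyset$. Write $J_{\lambda A}=(I+\lambda A)^{-1}$ and $A_\lambda=\frac1\lambda(I-J_{\lambda A})$. To find a point of $S$, Attouch and László [3] introduced the algorithm
$$\text{(PRINAM)}\qquad\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})-\beta\big(A_{\lambda_k}(x_k)-A_{\lambda_{k-1}}(x_{k-1})\big),\\ x_{k+1}=(I+sA_{\lambda_{k+1}})^{-1}(y_k).\end{cases}$$
We run it for $k\ge k_0$, from an arbitrary index $k_0\geq2$ and arbitrary points $x_{k_0-1},x_{k_0}$. Throughout the paper,
$$s>0,\quad\beta\ge0,\quad\alpha_k=1-\frac\alpha k+\mathcal O(k^{-2})\ \text{ with }\alpha>1,\quad\lambda_k=\lambda k^t\ \text{ with }\lambda>0,\ t\geq0.\tag{1.1}$$
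This includes all the extrapolation coefficients of [3, Theorem 2.1]. That theorem gives weak convergence when $t=2$ and $\lambda>(2\beta+s)^2/(s(\alpha-1)^2)$.

In this condition the correction is a cost: a larger $\beta$ requires more regularization. Its benefit is observed in [3] numerically. We ask whether it can be a substitute for regularization: *for a well-conditioned inclusion, can a fixed $\beta$ stabilize the algorithm when $\lambda_k$ grows slowly or not at all, and how large must $\beta$ be?*

We measure conditioning by the error bound
$$(\mathrm{EB})_L\qquad \operatorname{dist}(u,S)\le L\|v\|\quad\text{whenever } v\in Au .$$
The answer involves the piecewise linear function of $\beta$
$$L^*:=\max_{m\in\mathbb N}\Big(m(\beta+s)-\frac{sm^2}2\Big)=\frac{(\beta+s)^2}{2s}-\frac s2\operatorname{dist}\Big(\frac\beta s,\mathbb Z\Big)^2.\tag{1.2}$$
For $\alpha>3/2$, Theorems 2.1 and 3.1 give the following alternative in the class of operators satisfying $(\mathrm{EB})_L$.

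- If $L<L^*$, every exponent $0<t<2$ gives strong convergence. So does $t=0$ when $\lambda$ is large.
- If $L>L^*$, every exponent $1<t<2$ gives strong convergence, and every exponent $0\le t<1$ fails for some operator, starting index and starting points.

Thus the critical exponent jumps from $1$ to $0$ as $\beta$ increases. The statements concerning $t<1$ hold for all $\alpha>1$. We do not settle the case $L=L^*$, $t<1$.

### 1.1. Vanishing damping and Yosida regularization.

For a $\lambda$-cocoercive operator and a constant damping $\gamma$, Attouch and Maingé [5] proved convergence of the inertial dynamics under the sharp condition $\lambda\gamma^2>1$. With a damping of order $1/k$, this balance leads to $\lambda_k$ of order $k^2$. This is the regime of Attouch and Peypouquet [6], whose algorithm (RIPA) is the case $\beta=0$ up to a shift of index. The same balance underlies the results for general monotone operators in [2, 3, 4, 9].

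### 1.2. Correction terms.

The Newton correction descends from Hessian-driven damping [1]. For convex functions with a Polyak–Łojasiewicz inequality, Wang and Peypouquet [17] use it to obtain the rate $o(k^{-2\alpha})$ for the values. Our kinetic energy is modeled on the one in these works. Their potential energy is the objective function, which has no counterpart here.

The methods of Kim [11] and of Boţ and Nguyen [10] also contain a correction, and they converge with a fixed resolvent and no error bound. There the operator acts, outside the correction, with a weight of order $1/k$. In (PRINAM), as in Nesterov's method, this weight is constant.

### 1.3. Error bounds.

Condition $(\mathrm{EB})_L$ is the global form of a classical assumption for the linear convergence of the proximal point method [13]. It holds for strongly monotone operators and for bounded linear operators with closed range. By Robinson's theorem [15], it also holds for polyhedral operators with bounded domain, such as those of matrix games.

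The closest result we know is due to Marcavillaca and Roldán [14]. They prove strong convergence and rates for the continuous dynamics without correction, under local metric subregularity. Their assumption on $A$ is weaker than ours, but they retain the balance of section 1.1, hence quadratic regularization for Nesterov's damping. We know of no earlier result that removes this balance under an error bound, or that identifies a threshold such as (1.2).

### 1.4. Organization of the paper.

Section 2 proves convergence, and section 3 shows that the threshold is sharp. Section 4 treats subdifferentials and affine solution sets. The appendix contains an interpolation lemma.

## 2. Convergence under an error bound.

### 2.1. Main result.

Set
$$\kappa:=\max_{m\ge1}\Big(\beta+s-\frac{sm}2-\frac Lm\Big),$$
the maximum being over integers. Then $\kappa>0$ if and only if $L<L^*$.

**THEOREM 2.1.** *Assume (1.1) and $(\mathrm{EB})_L$, and let $(x_k)$ be generated by* (PRINAM).

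(i) *Suppose that $L<L^*$, and that either $0<t<1$, or $t=0$ and $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on $\alpha,\beta,s,L$. Then $(x_k)$ converges strongly to some $\hat x\in S$, and*
$$\|x_{k+1}-x_k\|=\mathcal O(k^{-\alpha}),\qquad\|x_k-\hat x\|=\mathcal O(k^{1-\alpha}),$$
$$\|A_{\lambda_k}(x_k)\|=\mathcal O(k^{-\alpha-t/2}),\qquad\sum_kk^{2\alpha}\|A_{\lambda_k}(x_k)\|^2<+\infty .$$

(ii) *Let $L$ be arbitrary. Suppose that either $1<t<2$ and $\alpha>2-t/2$, or $t=1$ and $\kappa+(\alpha-\frac32)\lambda>0$. Then $(x_k)$ converges strongly to a point of $S$.*

Since $L^*>\beta^2/(2s)$, part (i) applies whenever $\beta\ge\sqrt{2Ls}$. For $\beta=0$ it applies when $L<s/2$. The first two rates in (i) are attained for $A=0$, where $x_{k+1}-x_k=\alpha_k(x_k-x_{k-1})$.

*Remark 1.* The proof uses $(\mathrm{EB})_L$ only at the pairs $(J_{\lambda_kA}(x_k),A_{\lambda_k}(x_k))$ with $k$ large. If $t>0$ and $(x_k)$ is bounded, the first component is bounded and the second tends to zero. For such sequences, the error bound is needed only for bounded $u$ and small $v$.

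### 2.2. Reformulation and geometric interpretation.

Replacing $(A,\lambda,\beta,L,s)$ by $(sA,\lambda/s,\beta/s,L/s,1)$ leaves the iterates unchanged. **In all proofs we take $s=1$.** Set
$$b=\beta+1,\quad\mu_k=\lambda_k+1,\quad u_k=J_{\lambda_kA}(x_k),\quad v_k=A_{\lambda_k}(x_k)\in Au_k,$$
$$z_k=x_k+v_k=u_k+\mu_kv_k.$$
Then $L^*=\max_m(mb-m^2/2)$. The algorithm says that $z_{k+1}=y_k$, that is,
$$z_{k+1}-z_k-\alpha_k(z_k-z_{k-1})+v_k+(\beta+\alpha_k)(v_k-v_{k-1})=0.\tag{2.1}$$
Introduce the corrected velocity
$$w_k:=z_k-z_{k-1}+bv_{k-1}=x_k-x_{k-1}+v_k+\beta v_{k-1}.\tag{2.2}$$
Equation (2.1) becomes
$$w_{k+1}=\alpha_k(w_k-v_k)+\beta(1-\alpha_k)v_{k-1}.\tag{2.3}$$

Let $P_S$ denote the projection onto $S$. Monotonicity gives $\langle v_k,u_k-P_Su_j\rangle\ge0$, and the error bound gives $\|u_j-P_Su_j\|\le L\|v_j\|$. Hence
$$\langle v_k,u_k-u_j\rangle\ge-L\|v_k\|\|v_j\|\qquad\text{for all }j,k.\tag{2.4}$$

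The following picture motivates the proofs. Imagine iterates that turn slowly around $S$ at a steady speed, with $\|v_k\|\approx1$. The correction makes $v_k$ lag behind this motion by $b$ steps, so that $\langle v_k,u_k-u_{k-n}\rangle\approx n^2/2-bn$. This is compatible with (2.4) for every integer $n$ only if $L\ge L^*$. The decisive comparison is therefore between $u_k$ and the point computed about $b$ steps earlier. Combining inequalities at several delays is the idea behind Zames–Falb multipliers [18, 12].

### 2.3. Proof of Theorem 2.1.

All estimates are for $k$ sufficiently large. Fix an integer $m$ at which $\kappa$ is attained. The constants $C$ depend only on $\alpha,\beta,L$.

**The discrete energy.** Set
$$K_k=\tfrac12\|w_k\|^2,\qquad P_k=\tfrac{\mu_k}2\|v_k\|^2,\qquad\kappa_n=b-\frac n2-\frac Ln,$$
$$d_k=\|v_k-v_{k-1}\|,\qquad D_k=\sum_{i=0}^md_{k-i},$$
$$r_k=D_k+\frac{\|w_k\|+\|v_k\|}k,\qquad R_k=(\|v_k\|+D_k)\,r_k.$$
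We claim that, for $1\le n\le m$,
$$K_{k+1}\le\alpha_k^2K_k-\frac{P_k-P_{k-n}}n-\frac{\mu_{k-n}}{2n}\|v_k-v_{k-n}\|^2-\Big(\kappa_n+\frac{\mu_k-\mu_{k-n}}{2n}\Big)\|v_k\|^2+CR_k.\tag{2.5}$$

Squaring (2.3) and using $1-\alpha_k=\mathcal O(1/k)$ gives
$$K_{k+1}\le\alpha_k^2K_k-\langle v_k,w_k\rangle+\tfrac12\|v_k\|^2+CR_k.\tag{2.6}$$
We have $\|v_{k-i}-v_k\|\le D_k$ for $0\le i\le m+1$. Solving (2.3) backward therefore yields $\|w_{k-i}-w_k-iv_k\|\le Cr_k$ for $0\le i<m$. By (2.2),
$$z_k-z_{k-n}=\sum_{i=0}^{n-1}(w_{k-i}-bv_{k-i-1})=nw_k-\Big(nb-\frac{n(n-1)}2\Big)v_k+\mathcal O(r_k).$$
Take the scalar product with $v_k$, and recall that $z_k=u_k+\mu_kv_k$. We obtain
$$n\Big(\langle v_k,w_k\rangle-\tfrac12\|v_k\|^2\Big)\ge\langle v_k,u_k-u_{k-n}\rangle+\langle v_k,\mu_kv_k-\mu_{k-n}v_{k-n}\rangle+\Big(nb-\frac{n^2}2\Big)\|v_k\|^2-CR_k.\tag{2.7}$$
By (2.4), the first term on the right is at least $-L\|v_k\|^2-LR_k$. The second term equals
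$$P_k-P_{k-n}+\frac{\mu_{k-n}}2\|v_k-v_{k-n}\|^2+\frac{\mu_k-\mu_{k-n}}2\|v_k\|^2.$$
Substitution in (2.6) proves (2.5).

**Estimates for $t<1$.** Here $\kappa_m=\kappa>0$. The delay $m$ provides the dissipation, but it does not control $d_k$. We therefore add a small multiple of the inequality with delay one. Choose $\eta\in(0,1)$ such that $\bar\kappa:=(1-\eta)\kappa_m+\eta\kappa_1>0$, and set
$$\Pi_k=\eta P_{k-1}+\frac{1-\eta}m\sum_{i=1}^mP_{k-i},\qquad E_k=K_k+\Pi_k.$$
Combining (2.5) for $n=m$ and $n=1$, with weights $1-\eta$ and $\eta$, gives
$$E_{k+1}\le\alpha_k^2K_k+\Pi_k-\bar\kappa\|v_k\|^2-\frac{\eta\mu_{k-1}}2d_k^2+CR_k.$$
By Young's inequality,
$$CR_k\le\frac{\bar\kappa}4\|v_k\|^2+C'\Big(D_k^2+\frac{K_k}{k^2}\Big).$$
Since $\mu_k/k\to0$, we also have
$$(1-\alpha_k^2)\Pi_k\le C\frac{\mu_k}k(\|v_k\|+D_k)^2\le\frac{\bar\kappa}4\|v_k\|^2+D_k^2.$$
Consequently there is $C_1$, depending only on $\alpha,\beta,L$, such that
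$$E_{k+1}\le a_kE_k-\frac{\bar\kappa}2\|v_k\|^2-\frac{\eta\mu_{k-1}}2d_k^2+C_1\sum_{i=0}^md_{k-i}^2,\qquad a_k:=\alpha_k^2+\frac{C_1}{k^2}.\tag{2.8}$$

Take $\lambda_0=4(m+1)C_1/\eta$. In both cases of (i), we have $\mu_{k-1}\ge\lambda_0$ for large $k$. Fix a large $N$, and define $\Gamma_N=1$ and $\Gamma_{k+1}=\Gamma_k/a_k$. Since $a_k=1-2\alpha/k+\mathcal O(k^{-2})$, the ratio $\Gamma_k/k^{2\alpha}$ has a positive limit. We may also assume that $\Gamma_{k+i}\le2\Gamma_k$ for $0\le i\le m$ and $k\geq N$.

Multiply (2.8) by $\Gamma_{k+1}$ and sum over $N\le k\le M$. The last term contributes at most a constant independent of $M$, plus
$$2(m+1)C_1\sum_{k=N}^M\Gamma_{k+1}d_k^2.$$
By the choice of $\lambda_0$, the preceding term of (2.8) absorbs this sum. Thus
$$E_k=\mathcal O(k^{-2\alpha}),\qquad\sum_kk^{2\alpha}\|v_k\|^2<+\infty.$$
In particular $\|w_k\|=\mathcal O(k^{-\alpha})$ and $\|v_k\|=\mathcal O(k^{-\alpha-t/2})$. By (2.2), $\|x_k-x_{k-1}\|=\mathcal O(k^{-\alpha})$.

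**Estimates for $1\le t<2$.** Set $H_k=K_k+P_k$ and $\delta_k=\mu_k-\mu_{k-1}$. We have $b+\delta_k=o(\sqrt{\mu_k})$ and $\sqrt{\mu_k}=o(k)$. Take the scalar product of
$$u_k-u_{k-1}+\mu_{k-1}(v_k-v_{k-1})=w_k-bv_{k-1}-\delta_kv_k$$
with $v_k-v_{k-1}$. Monotonicity gives $(\mu_{k-1}-b)d_k\le\|w_k\|+(b+\delta_k)\|v_k\|$. Together with (2.3), this yields
$$d_k=\mathcal O\Big(\frac{\sqrt{H_k}}{\mu_k}\Big),\qquad\|\mu_kv_k-\mu_{k-1}v_{k-1}\|\le\|w_k\|+o(\sqrt{H_k}),\tag{2.9}$$
$$w_{k+1}-w_k=-v_k+\mathcal O\Big(\frac{\sqrt{H_k}}k\Big).\tag{2.10}$$
It follows that $P_{k-1}=P_k+o(H_k)$ and $K_{k+1}=K_k+o(H_k)$. Hence $H_{k+1}=(1+o(1))H_k$, and $P_{k-i}=P_k+o(H_k)$ for each fixed $i$. Since $\mu_k\ge\lambda k$, we also get
$$R_k=\mathcal O\Big(\frac{H_k}{\mu_k^{3/2}}+\frac{H_k}{k\sqrt{\mu_k}}\Big)=o\Big(\frac{H_k}k\Big).$$

Now put $E_k=K_k+\frac1m\sum_{i=1}^mP_{k-i}=(1+o(1))H_k$. Inequality (2.5) with $n=m$ gives
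$$E_{k+1}-E_k\le-\frac1k\big(2\alpha K_k+\tilde tP_k+o(H_k)\big),\qquad\tilde t:=\begin{cases}t&\text{if }t>1,\\1+2\kappa/\lambda&\text{if }t=1.\end{cases}$$
To balance the two dissipation rates, let $G_k=\langle\mu_{k-1}v_{k-1},w_k\rangle$. Then $G_k=\mathcal O(\sqrt{\mu_k}H_k)=o(kH_k)$. By (2.9) and (2.10),
$$G_{k+1}-G_k=\langle\mu_kv_k,w_{k+1}-w_k\rangle+\langle\mu_kv_k-\mu_{k-1}v_{k-1},w_k\rangle\le2K_k-2P_k+o(H_k).$$
Set $c=\max\{0,(2\alpha-\tilde t)/4\}$ and $\tilde E_k=E_k+cG_k/k=(1+o(1))H_k$. We obtain
$$\tilde E_{k+1}\le\Big(1-\frac{\rho+o(1)}k\Big)\tilde E_k,\qquad\rho:=\min\Big\{2\alpha,\ \alpha+\frac{\tilde t}2\Big\}.$$
The assumptions of (ii) say that $\rho>2$. Thus $H_k=\mathcal O(k^{-2\nu})$ for some $\nu>1$. This gives $\|x_k-x_{k-1}\|=\mathcal O(k^{-\nu})$ and $\|v_k\|=\mathcal O(k^{-\nu-t/2})$.

**Convergence of $(x_k)$.** In both cases the increments are summable, so $(x_k)$ converges strongly to some $\hat x$. In case (i), summing the tail gives $\|x_k-\hat x\|=\mathcal O(k^{1-\alpha})$. Finally,
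$$\operatorname{dist}(x_k,S)\le(\lambda_k+L)\|v_k\|\to0,$$
and $S$ is closed. Hence $\hat x\in S$. ∎

## 3. Sharpness of the threshold.

### 3.1. Divergence results.

**THEOREM 3.1.** *Assume (1.1), and let $L>L^*$.*

(i) *Suppose that $0\le t<1$, or that $t=1$ and $\lambda$ is small enough in terms of $\alpha,\beta,s,L$. There exist a maximally monotone operator on $L^2(\mathbb R)$ satisfying $(\mathrm{EB})_L$, an index $k_0$, and a sequence generated by* (PRINAM) *from this index, such that*
$$\|x_k\|\to+\infty,\qquad\liminf_{k\to+\infty}\|A_{\lambda_k}(x_k)\|>0.$$

(ii) *Suppose that $t=0$ and $4\lambda>2\beta-s$. There exist a maximally monotone operator on $\mathbb R^2$ satisfying $(\mathrm{EB})_L$, an index $k_0$, and a bounded sequence generated by* (PRINAM) *from this index that does not converge.*

*In both cases one can take $k_0=2$ if $|\alpha_k|\lambda_{k-1}>\beta$ for all $k\ge2$.*

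### 3.2. Proof of Theorem 3.1.

We construct sequences $(u_k),(v_k)$ such that $z_k=u_k+\mu_kv_k$ satisfies (2.1), and such that the numbers $Q_{kj}:=\langle v_k,u_k-u_j\rangle$ satisfy
$$Q_{kj}+Q_{jk}\ge0,\qquad Q_{kj}+L\langle v_k,v_j\rangle\ge0\qquad(j,k\ge k_0-1).\tag{3.1}$$
Lemma A.1 then provides an operator satisfying $(\mathrm{EB})_L$ with $v_k\in Au_k$. For $x_k=u_k+\lambda_kv_k$ we have $A_{\lambda_k}(x_k)=v_k$, so $(x_k)$ is generated by (PRINAM).

If $|\alpha_k|\lambda_{k-1}>\beta$, the map $\alpha_kI-\beta A_{\lambda_{k-1}}$ is onto, by the contraction principle. The recursion can then be solved for $x_{k-1}$. This proves the last assertion of the theorem.

**I. A traveling profile.** Fix $\varphi\in C_c^\infty((0,1))$ with $\|\varphi''\|=1$. For a small $\varepsilon>0$, to be chosen, set
$$\omega(\tau)=(\varepsilon\tau)^{-1/2},\qquad\theta(\tau)=2(\tau/\varepsilon)^{1/2},\qquad Z(\tau)=\varepsilon\tau\,\varphi(\cdot-\theta(\tau)).$$
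Note that $\theta'=\omega$. Write $\omega_k=\omega(k)$, $\theta_k=\theta(k)$, $\varphi_k=\varphi(\cdot-\theta_k)$, and define $z_k=Z(k)$.

If $t=1$, assume $\lambda<\varepsilon^2$. For $k_0$ large and $j,k\ge k_0-1$, we then have
$$\omega_k\le\varepsilon,\qquad\frac1k=\varepsilon\omega_k^2,\qquad\mu_k\omega_k^2\le\varepsilon,\qquad|\mu_k-\mu_j|\le\varepsilon|k-j|.\tag{3.2}$$
Below, $k_0$ may depend on $\varepsilon$. The constants in $\mathcal O(\cdot)$ depend only on $\varphi,\alpha,\beta,L$.

Differentiation gives
$$Z'(k)=\varepsilon\varphi_k-\omega_k^{-1}\varphi_k',\qquad Z''(k)=\varphi_k''-\tfrac32\varepsilon\omega_k\varphi_k',\qquad Z^{(4)}(\tau)=\mathcal O(\omega(\tau)^2).$$
With $\gamma=\alpha+\frac32$, Taylor's formula yields
$$z_{k+1}-z_k-\alpha_k(z_k-z_{k-1})=\varphi_k''-\gamma\varepsilon\omega_k\varphi_k'+\mathcal O(\omega_k^2).$$
Set
$$g_k=-\varphi_k''+\omega_k(\gamma\varepsilon\varphi_k'-b\varphi_k''').$$
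Since $g_k-g_{k-1}=\omega_k\varphi_k'''+\mathcal O(\omega_k^2)$, the sequence $(g_k)$, in place of $(v_k)$, satisfies (2.1) up to $\mathcal O(\omega_k^2)$.

Define $v_{k_0-1}=g_{k_0-1}$, define $v_k$ for $k\ge k_0$ by (2.1), and put $u_k=z_k-\mu_kv_k$. The error $e_k=v_k-g_k$ satisfies
$$e_k=\frac{\beta+\alpha_k}{b+\alpha_k}\,e_{k-1}+\mathcal O(\omega_k^2),\qquad0\le\frac{\beta+\alpha_k}{b+\alpha_k}\le\frac b{b+1}.$$
Hence $e_k=\mathcal O(\omega_k^2)$. As $\varphi''$ is orthogonal to $\varphi'$ and $\varphi'''$, we obtain
$$\|v_k\|^2=1+\mathcal O(\omega_k^2),\qquad\|v_k-v_{k-1}\|=\mathcal O(\omega_k).\tag{3.3}$$
By induction in (2.1), $v_k$ vanishes on $[\theta_{k+1}+1,+\infty)$, hence on $[\theta_k+2,+\infty)$.

We now verify (3.1). It is trivial for $j=k$. For $j\ne k$, set $n=k-j$ and $\Delta=\theta_k-\theta_j$. By (3.3), we may assume $|\langle v_k,v_j\rangle|\le2$.

**II. Distant pairs.** Suppose $|\Delta|\ge2$. By (3.2) and an integration by parts,
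$$\langle v_k,u_k\rangle=\omega_k^{-2}\big(\|\varphi'\|^2+\mathcal O(\varepsilon)\big).$$
If $j<k$, the supports of $g_k$ and $z_j$ are disjoint, so
$$\langle v_k,u_j\rangle=\langle e_k,z_j\rangle-\mu_j\langle v_k,v_j\rangle=\mathcal O(1)+\mathcal O(\varepsilon\omega_k^{-2}).$$
If $j>k$, then $v_k$ is orthogonal to $z_j$ and $g_j$, so
$$\langle v_k,u_j\rangle=-\mu_j\langle v_k,e_j\rangle=\mathcal O(1).$$
In both cases $Q_{kj}=\omega_k^{-2}(\|\varphi'\|^2+\mathcal O(\varepsilon))\ge2L$ for small $\varepsilon$. This proves (3.1) for these pairs.

**III. Nearby pairs.** Suppose $0<|\Delta|<2$. Then $\omega_j=\omega_k(1+\mathcal O(\omega_k))$ and $\Delta=n\omega_k(1+\mathcal O(\omega_k))$. Moreover,
$$z_k-z_j=\omega_k^{-2}(\varphi_k-\varphi_j)+\varepsilon n\varphi_j,\qquad\|\varphi_k-\varphi_j\|=\mathcal O(|n|\omega_k).$$
Let $\psi(\Delta)=\langle\varphi',\varphi'(\cdot+\Delta)\rangle$. This function is smooth and even, with $\psi''(0)=-1$. Integration by parts gives
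$$\langle-\varphi_k'',\varphi_k-\varphi_j\rangle=\psi(0)-\psi(\Delta),\qquad\langle-\varphi_k''',\varphi_k-\varphi_j\rangle=\psi'(\Delta).$$
Therefore
$$\langle v_k,z_k-z_j\rangle=\frac{\psi(0)-\psi(\Delta)}{\omega_k^2}+\frac{b\,\psi'(\Delta)}{\omega_k}+\mathcal O(\varepsilon|n|).$$
By (3.2) and (3.3),
$$\langle v_k,\mu_kv_k-\mu_jv_j\rangle=(\mu_k-\mu_j)\langle v_k,v_j\rangle+\frac{\mu_k}2\big(\|v_k-v_j\|^2+\|v_k\|^2-\|v_j\|^2\big)=\mathcal O(\varepsilon n^2).$$
Subtracting these two relations, we find
$$Q_{kj}=\frac{n^2}2\chi_1(\Delta)-bn\,\chi_2(\Delta)+\mathcal O(\varepsilon n^2),\tag{3.4}$$
where
$$\chi_1(\Delta)=\frac{2(\psi(0)-\psi(\Delta))}{\Delta^2}=\frac{\|\varphi'-\varphi'(\cdot+\Delta)\|^2}{\Delta^2},\qquad\chi_2(\Delta)=-\frac{\psi'(\Delta)}\Delta.$$
Both functions extend smoothly to $[-2,2]$, with value $1$ at the origin, and $\chi_1$ is positive on this interval.

By (3.4), there is an integer $N_0$, independent of all small $\varepsilon$, such that $Q_{kj}\ge2L$ whenever $|n|\ge N_0$. For the finitely many remaining values of $n$,
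$$Q_{kj}=\frac{n^2}2-bn+\mathcal O(\varepsilon),\qquad\langle v_k,v_j\rangle=1+\mathcal O(\varepsilon).$$
Hence
$$Q_{kj}+Q_{jk}=n^2+\mathcal O(\varepsilon),\qquad Q_{kj}+L\langle v_k,v_j\rangle\ge L-L^*-\mathcal O(\varepsilon).$$
Both quantities are positive for small $\varepsilon$. This completes the verification of (3.1).

Finally, $x_k=z_k-v_k$ satisfies $\|x_k\|\sim\varepsilon\|\varphi\|k$, and $\|v_k\|\to1$. This proves (i).

**IV. A planar example.** Let $t=0$ and $\mu=\lambda+1$, so that $4\mu>2b+1$. Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $N$, set
$$\omega=\frac{2\pi}N,\qquad\sigma=2-2\cos\omega,\qquad u_k=\frac{e^{ik\omega}}\sigma.$$
Let $(v_k)$ be any solution of (2.1) with $z_k=u_k+\mu v_k$. As $\alpha_k\to1$, this linear recursion tends to
$$\mu(v_{k+1}-2v_k+v_{k-1})+v_k+b(v_k-v_{k-1})=e^{ik\omega}.$$
Its characteristic polynomial is $p(\xi)=\mu\xi^2+(1+b-2\mu)\xi+\mu-b$. We have
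$$p(1)=1,\qquad p(-1)=4\mu-2b-1>0,\qquad|\mu-b|<\mu,$$
so both roots lie in the open unit disc. The limiting recursion has the solution $\zeta e^{ik\omega}$, where
$$\zeta=\big(1-\mu\sigma+b(1-e^{-i\omega})\big)^{-1}=1-ib\omega+\mathcal O(\omega^2).$$
The difference $v_k-\zeta e^{ik\omega}$ solves a recursion whose coefficients tend to those of a stable one and whose forcing tends to zero. It therefore tends to zero.

Let $n\equiv k-j\pmod N$ with $|n|\le N/2$. As $j,k\to+\infty$ with $n$ fixed, we have $\langle v_k,v_j\rangle\to|\zeta|^2\cos n\omega$ and
$$Q_{kj}\to q_n:=\frac{\operatorname{Re}\zeta\,(1-\cos n\omega)+\operatorname{Im}\zeta\,\sin n\omega}\sigma.$$
For large $N$, we have $q_n\ge cn^2-C|n|$ with $c,C>0$ independent of $N$. For fixed $n$, we have $q_n\to n^2/2-bn$ as $N\to+\infty$. Since $L>L^*$, we can fix $N$ such that
$$q_n+L|\zeta|^2\cos n\omega>0\quad\text{for all }n,\qquad q_n+q_{-n}>0\quad\text{for }n\ne0.$$
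For $n=0$ we have $u_k=u_j$, so $Q_{kj}=Q_{jk}=0$. Thus (3.1) holds for large $k_0$. The sequence $(x_k)$ is bounded. It does not converge, because $v_k=A_\lambda(x_k)$ does not. ∎

## 4. The convex case and affine solution sets.

The threshold cannot be detected on the usual test problems, namely convex functions and the planar rotation.

**THEOREM 4.1.** *Assume (1.1) and $(\mathrm{EB})_L$, with $L$ arbitrary. Suppose that $S$ is an affine subspace, or that $A=\partial f$ with $f$ proper, convex and lower semicontinuous. Let $0<t<1$, or let $t=0$ with $\lambda$ large enough in terms of $\alpha,\beta,s,L$. Then the conclusions of Theorem 2.1(i) hold. When $A=\partial f$, with Moreau envelope $f_\lambda$, we also have*
$$f_{\lambda_k}(x_k)-\min f=\mathcal O(k^{-2\alpha}),\qquad f(\operatorname{prox}_{\lambda_kf}(x_k))-\min f=\mathcal O(k^{-2\alpha-t}).$$

*Proof.* In both cases we find numbers $F_k$ such that
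$$0\le F_k\le L\|v_k\|^2,\qquad\langle v_k,u_k-u_{k-1}\rangle\ge F_k-F_{k-1}-L\|v_{k-1}\|d_k.\tag{4.1}$$

If $A=\partial f$, take $F_k=f(u_k)-\min f$. The subgradient inequality gives $F_k\le\langle v_k,u_k-P_Su_k\rangle\le L\|v_k\|^2$ and $\langle v_k,u_k-u_{k-1}\rangle\geq F_k-F_{k-1}$.

If $S$ is affine, the inequality $\langle v_k,u_k-p\rangle\ge0$ for all $p\in S$ forces $v_k\perp S-S$. Take $F_k=\langle v_k,u_k-P_Su_k\rangle$. Then
$$\langle v_k,u_k-u_{k-1}\rangle=F_k-F_{k-1}-\langle v_k-v_{k-1},u_{k-1}-P_Su_{k-1}\rangle,$$
which gives (4.1).

Now take $m=n=1$ in (2.7), and use (4.1) in place of (2.4). Since $\|v_{k-1}\|d_k\le R_k$, we obtain (2.5) with $P_k+F_k$ in place of $P_k$, and with $b-\frac12>0$ in place of $\kappa_1$. As $P_k+F_k\le(\mu_k/2+L)\|v_k\|^2$, the proof of Theorem 2.1(i) applies to $E_k=K_k+P_{k-1}+F_{k-1}$.

The rates for the values follow from $F_k\le L\|v_k\|^2$ and $f_{\lambda_k}(x_k)-\min f=F_k+\frac{\lambda_k}2\|v_k\|^2$. ∎

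Under the error bound, this covers the range $\beta>0$, $0<t<1$, which is not treated in [3, Theorem 3.2]. The exponent $2\alpha$ agrees with that of [17] for a fixed smooth function.

## 5. Conclusion, perspectives.

Under a global error bound, the Newton correction can replace the growth of the Yosida parameter. For $0<t<1$, the algorithm converges for all operators with modulus $L<L^*$, and it can diverge for any larger modulus $L>L^*$. The admissible modulus is $s/2$ without correction and grows like $\beta^2/(2s)$ with it. Divergence requires both an operator that is not a subdifferential and a solution set that is not affine.

Three questions remain open here.

1. What happens at $L=L^*$ when $t<1$?
2. For $0<t<1$, is the threshold the same in finite dimension? Our planar example requires $t=0$.
3. Under the scaling $s=h^2$, $\beta=\beta_0h$, formula (1.2) tends to $\beta_0^2/2$ as $h\to0$. Is $\beta_0^2=2L$ the threshold for the continuous dynamics of [4] with sublinear regularization?

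## Appendix A. Auxiliary result.

We use two classical theorems.

- A nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$ (Kirszbraun–Valentine [16]).
- A monotone operator $A$ with $\operatorname{ran}(I+LA)=\mathcal H$ for some $L>0$ is maximally monotone (Minty; see [7]).

Building a counterexample by extending a map from a prescribed orbit is a known technique; see, for instance, Bauschke and Tung [8]. The additional point here is to enforce the error bound on the whole graph. We do this by making a reflected resolvent a retraction onto $S$.

**LEMMA A.1.** *Let $L>0$, and let $(u_k,v_k)$ be a nonempty family in $\mathcal H\times\mathcal H$ satisfying (3.1). There is a maximally monotone operator $A$ with $A^{-1}(0)\ne\emptyset$ that satisfies $(\mathrm{EB})_L$ and $v_k\in Au_k$ for all $k$.*

*Proof.* Set $p_k=u_k-Lv_k$ and $\xi_k=u_k+Lv_k$, and let $S$ be the closed convex hull of the points $p_k$. The second inequality in (3.1) reads $\langle v_k,u_k-p_j\rangle\ge0$. Hence $\langle v_k,u_k-p\rangle\ge0$ for all $p\in S$. Therefore
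$$\|\xi_k-p\|^2-\|p_k-p\|^2=4L\langle v_k,u_k-p\rangle\ge0\qquad(p\in S),$$
$$\|\xi_k-\xi_j\|^2-\|p_k-p_j\|^2=4L(Q_{kj}+Q_{jk})\ge0.$$
So the rules $p\mapsto p$ on $S$ and $\xi_k\mapsto p_k$ define a nonexpansive map. Extend it to $\mathcal H$ and compose with $P_S$. This gives a nonexpansive map $T:\mathcal H\to S$ with $\operatorname{Fix}T=S$ and $T\xi_k=p_k$. Define $A$ by
$$\operatorname{gra}A=\Big\{\Big(\frac{x+Tx}2,\frac{x-Tx}{2L}\Big):x\in\mathcal H\Big\}.$$
The operator $A$ is monotone because $T$ is nonexpansive. It is maximal because $\operatorname{ran}(I+LA)=\mathcal H$. Its zero set is $\operatorname{Fix}T=S$, and the choice $x=\xi_k$ gives $v_k\in Au_k$. Finally, every pair $(u,v)$ in the graph satisfies $u-Lv=Tx\in S$, so $\operatorname{dist}(u,S)\le L\|v\|$. ∎

## REFERENCES

[1] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, *A second-order gradient-like dissipative dynamical system with Hessian-driven damping*, J. Math. Pures Appl., 81 (2002), pp. 747–779.

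[2] H. Attouch and A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., 184 (2020), pp. 243–287.

[3] H. Attouch and S. C. László, *Newton-like inertial dynamics and proximal algorithms governed by maximally monotone operators*, SIAM J. Optim., 30 (2020), pp. 3252–3283.

[4] H. Attouch and S. C. László, *Continuous Newton-like inertial dynamics for monotone inclusions*, Set-Valued Var. Anal., 29 (2021), pp. 555–581.

[5] H. Attouch and P. E. Maingé, *Asymptotic behavior of second order dissipative evolution equations combining potential with non-potential effects*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 836–857.

[6] H. Attouch and J. Peypouquet, *Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators*, Math. Program., 174 (2019), pp. 391–432.

[7] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

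[8] H. H. Bauschke and T. T. Tung, *Cesàro Means of Firmly Nonexpansive Iterates Need Not Converge Strongly*, arXiv:2605.25491, 2026.

[9] R. I. Boţ and D. A. Hulett, *Second Order Splitting Dynamics with Vanishing Damping for Additively Structured Monotone Inclusions*, arXiv:2201.01017, 2022.

[10] R. I. Boţ and D.-K. Nguyen, *Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$*, SIAM J. Numer. Anal., 61 (2023), pp. 2813–2843.

[11] D. Kim, *Accelerated proximal point method for maximally monotone operators*, Math. Program., 190 (2021), pp. 57–87.

[12] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[13] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., 22 (1984), pp. 277–293.

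[14] R. T. Marcavillaca and F. Roldán, *Convergence Rates of Inertial Dynamics under Metric Subregularity*, arXiv:2612.08217, 2026.

[15] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

[16] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., 67 (1945), pp. 83–93.

[17] Z. Wang and J. Peypouquet, *Fast Convex Optimization via Inertial Systems with Asymptotically Vanishing Viscosity and Hessian-Driven Damping*, arXiv:2506.21730, 2025.

[18] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89–108.
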